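# Rank Degeneracy When the Errors Cannot Be Equalized

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the elements of a real $m\times n$ matrix, $m\ge n$, be known to within bounds $F\ne0$. Fix $0<\theta<1$, and let $h$ be the order of the largest submatrix of $F$ that can be permuted and scaled to have unit diagonal and off-diagonal elements at most $\theta$. If $h\le2$, some row and column scaling makes the singular values reveal the numerical rank exactly, up to a factor $(4m)^5\theta^{-O(\log n)}$ in the tolerance. For any $h$, some scaling reveals the numerical nullity to within a factor $2h$, up to a factor $6m^{3/2}n^5/\theta$ in the tolerance. Conversely, for every $F$ with $h\ge3$, exactness requires a tolerance factor of at least $1/(4\theta)$. If $m\ge2n$, then $2h$ cannot be lowered below $\lfloor h/16\rfloor$ unless the tolerance factor exceeds $2^{-18}h^{-7}/\theta$. Along the way we prove an exact Eckart–Young formula for errors that come from two sources.

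## 1. Introduction

This paper treats the following question. The elements of an $m\times n$ matrix $A$ are uncertain, and the error in $a_{ij}$ is bounded by a known number $f_{ij}$. Can the rows and columns be scaled so that the singular values tell us the least rank consistent with the data?

The question arises whenever one removes collinearities from a linear model whose carriers were measured with unequal accuracy. Golub, Klema, and Stewart [6] showed how to detect degeneracy from the singular values and how to choose independent columns. Since their theory is not invariant under scaling, they recommended that the errors first be made as nearly equal as possible. They left open what to do when this cannot be achieved. That case is common, for equalization requires $F=(f_{ij})$ to be close, in the relative sense, to a matrix of rank one. Pooling observations from two instruments with different strengths can already prevent it.

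We shall show that the answer depends on one number, the order $h$ of the largest nearly diagonal submatrix of $F$. Equalization is the case $h=1$. When $h=2$ the errors cannot be equalized, yet a scaling adapted to $A$ still yields the exact numerical rank. When $h\ge3$ this may fail, but the best scaling overestimates the number of dependencies by at most a factor $2h$. For $m\ge2n$ that factor has the right order for each individual $F$. The positive statements allow the tolerance to change by an explicit factor. This factor depends on the dimensions and on the meaning of "nearly diagonal," but not on $A$ or on the range of the $f_{ij}$.

Section 2 contains the definitions. In Section 3 we solve exactly the problem with two sources of error. Section 4 builds on this solution to settle the case $h\le2$, and Section 5 treats general $h$. In Section 6 we apply the results to the choice of independent columns. The examples in Section 7 establish the converses and a computational lower bound.

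Several special cases have been studied before. For a single source of error, that is, perturbations $R\Delta C$ with $\Delta$ bounded in norm, the least rank is given by extensions of the Eckart–Young theorem [3,15]. For elementwise errors in a square matrix, Rump [14] estimated the distance to singularity within a factor of order $n$, and Zhang [16] found the sharp constant. Doyle [5] introduced scaling bounds for sums of several sources and proved them exact for up to three complex blocks. These last three papers concern the loss of one unit of rank, whereas we treat all ranks and rectangular matrices.

Provable methods for weighted low rank approximation with structured weights take time exponential in the target rank [13] or return a larger rank [10]. When every element is either exact or wholly unknown, one has the minimal rank completion problem [2], which is NP-hard [12]. Other borrowed ideas are credited where they are used.

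Throughout, matrices are real, $m\ge n$, and $F$ is nonnegative and not zero. Absolute values of matrices and the sign $\le$ are understood elementwise, and $\preceq$ denotes the semidefinite order. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm Fr}$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The orthogonal projection onto the column space of $X$ is $P_X$. A *scaling* is a pair $D_1,D_2$ of positive diagonal matrices, applied to $A$ and $F$ alike.

## 2. Numerical Rank and Scaled Rank

We must compare the rank that the data permit with the rank that singular values can certify.

**Definition 2.1.** For $t>0$ the *numerical rank* of $A$ is
$$r(t)=\min\{\operatorname{rank}B:\ |A-B|\le tF\}.$$
The *scaled rank* $s(t)$ is the maximum, over all scalings, of the number of singular values of $D_1AD_2$ that exceed $t\|D_1FD_2\|$. The corresponding nullities are
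$$\nu(t)=n-r(t),\qquad \kappa(t)=n-s(t).$$

Both ranks are invariant under scaling, and neither increases when $t$ or $F$ is increased. If $|E|\le tF$, then $\|D_1ED_2\|\le t\|D_1FD_2\|$. Hence
$$s(t)\le r(t),\qquad \nu(t)\le\kappa(t). \tag{2.1}$$
Thus no scaling can conceal a degeneracy. The danger is that every scaling may report too many. We shall measure this danger by the following property of $F$.

**Definition 2.2.** Let $0<\theta<1$. A nonnegative square matrix is *$\theta$-diagonal* if, after a permutation of its rows and a scaling, its diagonal elements equal one and its other elements are at most $\theta$. The *width* $h_\theta(F)$ is the largest order of a $\theta$-diagonal submatrix of $F$.

If $h_\theta(F)=1$, then $\theta^2f_{ij}f_{i'j'}\le f_{ij'}f_{i'j}$ for all indices. Setting aside zero rows and columns and scaling one row and one column to ones, we bring every element into $[\theta^2,\theta^{-2}]$. This is the equal error scaling of [6].

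A convenient bound on the width is
$$F=|G|,\quad \operatorname{rank}G\le g\quad\Longrightarrow\quad h_{1/(g+1)}(F)\le g. \tag{2.2}$$
Indeed, a $1/(g+1)$-diagonal submatrix of order $g+1$ would yield a submatrix of $G$ that scales to be strictly diagonally dominant, and is therefore nonsingular. The width is a quantitative form of the tropical rank studied in [4].

## 3. Two Sources of Error

We begin with errors that are the sum of two terms, each bounded in its own scaling. We shall need a fact about pairs of quadratic forms. For $k=1$ it is a form of the S-lemma, and it is a real relative of the theorem of Li and Sze [9] on higher rank numerical ranges.

**Lemma 3.1.** *Let $Q_1,Q_2$ be quadratic forms on a finite dimensional real space. Suppose that for every $w>0$ the form $Q_1+wQ_2$ is nonnegative on some subspace of dimension $k$. Then there is a subspace of dimension $k$ on which both forms are nonnegative.*

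**Proof.** Identify the forms with symmetric matrices. By continuity, $Q(x)=(1-x)Q_1+xQ_2$ has at least $k$ nonnegative eigenvalues for $0\le x\le1$. The set of $k$-dimensional subspaces is compact, so it suffices to prove the conclusion for pairs arbitrarily near the given one. Add a small positive multiple of $I$ to both forms, and then make a still smaller generic perturbation. We may thus assume that each $Q(x)$ has at least $k$ positive eigenvalues, that $Q_1,Q_2$ are nonsingular, and that $Q_1^{-1}Q_2$ has distinct eigenvalues.

Eigenvectors for different eigenvalues are orthogonal in both bilinear forms. The space therefore splits into mutually orthogonal lines and planes, belonging to the real eigenvalues and to the conjugate pairs.

Consider a plane, with eigenvalue $\lambda$ and eigenvector $y$. At the vector $\operatorname{Re}(zy)$ the two forms take the values $\operatorname{Re}(cz^2)$ and $\operatorname{Re}(\lambda cz^2)$, where $c=y^TQ_1y/2\neq0$. The plane contributes one positive eigenvalue to each $Q(x)$. Since $\lambda$ is not real, it contains a vector at which both forms are positive.

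On a line, $Q(x)$ is an affine function of $x$ that does not vanish at $0$ or $1$. Let $k_0$ be the number of planes plus the number of lines on which this function is positive throughout $[0,1]$. On each line where it changes sign, normalize the basis vector so that the function is $u-x$ or $x-v$, with $u,v\in(0,1)$. Then
$$\#\{u>x\}+\#\{v<x\}\ge k-k_0\qquad(0\le x\le1). \tag{3.1}$$

Form a bipartite graph by joining $u$ to $v$ when $v<u$. Given a vertex cover, let $x$ be the largest $u$ outside it, or $0$ if there is none. The cover contains every vertex counted in (3.1). By König's theorem there is a matching with at least $k-k_0$ edges. For a matched pair, both forms take the value $u-v>0$ at the sum of the two basis vectors.

We now have at least $k$ vectors that are positive and mutually orthogonal for both forms. Any $k$ of them span the required subspace. □

**Theorem 3.2.** *Let $R_1,R_2$ have $m$ rows and $C_1,C_2$ have $n$ columns. For $\omega>0$ put*
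$$R(\omega)=(R_1R_1^T+\omega^2R_2R_2^T)^{1/2},\qquad C(\omega)=(C_1^TC_1+\omega^{-2}C_2^TC_2)^{1/2},$$
*and suppose that these matrices are nonsingular. Then for every $\varepsilon>0$,*
$$\min_{\|\Delta_1\|,\|\Delta_2\|\le\varepsilon}\operatorname{rank}(A-R_1\Delta_1C_1-R_2\Delta_2C_2)
=\max_{\omega>0}\#\{i:\sigma_i(R(\omega)^{-1}AC(\omega)^{-1})>\varepsilon\}.$$

**Proof.** We may take $\varepsilon=1$. The perturbation can be written
$$E=(R_1,\ \omega R_2)\begin{pmatrix}\Delta_1&0\\0&\Delta_2\end{pmatrix}\begin{pmatrix}C_1\\ \omega^{-1}C_2\end{pmatrix}.$$
Hence $\|R(\omega)^{-1}EC(\omega)^{-1}\|\le1$, and the minimum is at least the maximum.

Conversely, let the maximum be $n-k$. On the space of triples $(x,u_1,u_2)$ satisfying $Ax=R_1u_1+R_2u_2$, define
$$Q_a=\|C_ax\|^2-\|u_a\|^2\qquad(a=1,2).$$
For each $\omega$ there is a $k$-dimensional space of vectors $x$ with $\|R(\omega)^{-1}Ax\|\le\|C(\omega)x\|$. For such $x$ set
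$$y=R(\omega)^{-2}Ax,\qquad u_1=R_1^Ty,\qquad u_2=\omega^2R_2^Ty.$$
The triple belongs to our space, and $\|u_1\|^2+\omega^{-2}\|u_2\|^2=\|R(\omega)^{-1}Ax\|^2$. Thus $Q_1+\omega^{-2}Q_2$ is nonnegative on a subspace of dimension $k$.

By Lemma 3.1 there is a $k$-dimensional space of triples on which $\|u_a\|\le\|C_ax\|$ for $a=1,2$. On it $x=0$ implies $u_1=u_2=0$, so its vectors $x$ also fill a space of dimension $k$. The maps $C_ax\mapsto u_a$ are well defined contractions. Extend them by zero on the orthogonal complements to obtain $\Delta_1,\Delta_2$. Then $A-R_1\Delta_1C_1-R_2\Delta_2C_2$ annihilates all these $x$. □

The theorem loses nothing in either the rank or the tolerance. The price of the second source is a search over one parameter, whose best value depends on $A$. For example, let $A=\operatorname{diag}(a,b)$, with errors only off the diagonal. The scaled matrix is $\operatorname{diag}(\omega a,b/\omega)$. Some $\omega$ certifies rank two precisely when $|ab|>\varepsilon^2$, but no single $\omega$ serves for all such $a,b$.

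## 4. Errors of Width Two: the Exact Rank

A pattern of width two need not be a sum of two sources. An example is the matrix with zeros on the diagonal and ones elsewhere. We shall show that such a pattern is nevertheless described by a tree, along which Theorem 3.2 can be applied repeatedly. Put
$$K=\theta^{-3\lceil\log_3 2n\rceil},\qquad \Gamma_1=(4m)^5K.$$

The first lemma is a quantitative version of the connection between tropical rank two and trees [4]. Its last step is the chain argument used in approximating hyperbolic spaces by trees [7]. We allow an ultrametric to vanish at distinct points.

**Lemma 4.1.** *If $h_\theta(F)\le2$, there are numbers $\alpha_i,\beta_j\ge0$ and an ultrametric $d$ on the $m+n$ row and column indices such that*
$$\alpha_i\beta_jd(i,j)\le f_{ij}\le K\alpha_i\beta_jd(i,j).$$

**Proof.** Give each zero row or column the factor $0$ and distance $1$ from all other indices, and remove it. Scale the rest so that every row and every column has maximum one.

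Adjoining the elementwise maximum of the rows does not increase the width. For if the new row occurs in a $\theta$-diagonal submatrix, replace it by an old row that agrees with it in the diagonal position. The result is still $\theta$-diagonal. The old row was not already present, because a $\theta$-diagonal matrix has no proportional rows. The same argument applies to columns. We may therefore border $F$ with a row and a column of ones, both indexed by $0$.

We claim that
$$f_{ij}\le\theta^{-3}\max(f_{ij'},f_{i'j},f_{i'j'}). \tag{4.1}$$
Suppose not, and call these four elements $a,b,c,e$ in order. Then $i\neq i'$, $j\ne j'$, and $b,c,e<\theta^3a$. Take rows $i,i',0$ and columns $j,0,j'$. Multiplying the columns by $\theta,a\theta^2,1$ and dividing the rows by $a\theta,a\theta^2,1$ gives
$$\begin{pmatrix}a&1&b\\c&1&e\\1&1&1\end{pmatrix}\longrightarrow
\begin{pmatrix}1&\theta&b/(a\theta)\\c/(a\theta)&1&e/(a\theta^2)\\ \theta&a\theta^2&1\end{pmatrix}.$$
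This matrix is $\theta$-diagonal, a contradiction.

Regard the $f_{ij}$ of the unbordered matrix as weights on a complete bipartite graph. Let $d(x,y)$ be the minimum, over paths from $x$ to $y$, of the largest weight on the path. Then $d$ is an ultrametric and $d(i,j)\le f_{ij}$. A path of odd length between $3$ and $3^q$ splits into three paths of odd length at most $3^{q-1}$. By (4.1) and induction, if the path joins row $i$ to column $j$, then $f_{ij}$ is at most $\theta^{-3q}$ times its largest weight. A simple path from a row to a column has length less than $2n$, so $f_{ij}\le Kd(i,j)$. □

**Lemma 4.2.** *Let $T$ be a tree with at most $4m$ edges, each of positive length. Attach every row and column index $x$ to a vertex $v_x$, and let $f_{ij}=\exp\operatorname{dist}(v_i,v_j)$. Then $r((4m)^5)\le s(1)$.*

**Proof.** Write $s=s(1)$. For any point $p$ of $T$, including a point inside an edge, define
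$$\|E\|_p=\big\|\operatorname{diag}(e^{-\operatorname{dist}(v_i,p)})\,E\,\operatorname{diag}(e^{-\operatorname{dist}(v_j,p)})\big\|.$$
By the triangle inequality this scaling makes every element of $F$ at most one, so $\|F\|_p\le m$. Hence for each $p$ there is a matrix $B_p$ with
$$\operatorname{rank}B_p\le s,\qquad\|A-B_p\|_p\le m. \tag{4.2}$$
We prove the following assertion by induction on $\ell$. If a subtree $U$ has at most $(3/2)^\ell$ edges, then there is one matrix $B$ of rank at most $s$ such that
$$\|A-B\|_p\le2m\,4^\ell\quad\text{for every vertex }p\text{ of }U. \tag{4.3}$$
For a single vertex this follows from (4.2).

*A single edge.* Let $U$ have endpoints $p_1,p_2$ and length $\log\lambda$. Divide the indices into two sides according to the nearer endpoint. After a fixed scaling we may suppose that each index is attached to that endpoint. Write $[a,b]$ for a diagonal matrix equal to $a$ on side 1 and $b$ on side 2. At distance $x$ from $p_1$, the norm $\|\cdot\|_p$ divides both rows and columns by $[e^x,\lambda e^{-x}]$. Take
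$$R_1=[1,\lambda^{-1}],\quad C_1=[1,\lambda],\quad R_2=[\lambda^{-1},1],\quad C_2=[\lambda,1].$$
Given $\omega$, let $\omega'$ be the number nearest to it with $\lambda^{-1}\le\omega'\le\lambda$. Then
$$R(\omega)\ge[1,\omega'],\qquad C(\omega)\ge[\lambda/\omega',\lambda].$$
It follows that $\|R(\omega)^{-1}EC(\omega)^{-1}\|\le\|E\|_p$ for all $E$, where $p$ is the point with $e^{2x}=\lambda/\omega'$. By (4.2) and Theorem 3.2 there is a $B$ of rank at most $s$ with
$$A-B=R_1\Delta_1C_1+R_2\Delta_2C_2,\qquad\|\Delta_a\|\le m.$$
Each term has norm at most $m$ at both endpoints. This gives (4.3).

*Two or more edges.* By grouping the branches at a centroid $p$, we can split $U$ into subtrees $U_1,U_2$ that meet only in $p$, each having at most two thirds of the edges. Let $B',B''$ be the matrices supplied for them by induction, and let $\tau=2m\,4^{\ell-1}$. Put an index on side 1 if the path from $p$ to its vertex starts with an edge of $U_1$, and on side 2 otherwise.

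Work in the scaling at $p$, and partition $E'=A-B'$ and $E''=A-B''$ by sides. Both have norm at most $\tau$. Set
$$\hat A=A-\operatorname{diag}(E'_{11},E''_{22}).$$
Apply Theorem 3.2 to $\hat A$, with $R_1=[1,0]$, $C_1=[0,1]$, $R_2=[0,1]$, $C_2=[1,0]$. The two sources are then the two off-diagonal blocks. The scaling with parameter $\omega$ multiplies the $(1,1)$ block by $\omega$, divides the $(2,2)$ block by $\omega$, and leaves the others alone. For $\omega\ge1$ the matrix
$$\hat A-B'=\begin{pmatrix}0&E'_{12}\\E'_{21}&E'_{22}-E''_{22}\end{pmatrix}$$
has scaled norm at most $3\tau$. For $\omega\le1$ the same is true of $\hat A-B''$. Hence there is a $B$ of rank at most $s$ with
$$A-B=\begin{pmatrix}E'_{11}&\Delta_1\\ \Delta_2&E''_{22}\end{pmatrix},\qquad\|\Delta_a\|\le3\tau.$$

Let $p'$ be a vertex of $U_1$ at distance $\delta$ from $p$. In moving from $p$ to $p'$, the distances to side 2 increase by $\delta$, and those to side 1 decrease by at most $\delta$. So the norms of the $(1,2)$, $(2,1)$, and $(2,2)$ blocks do not increase. The $(1,1)$ block has norm at most $\|E'\|_{p'}\le\tau$. Adding the block diagonal and off-diagonal parts, we get $\|A-B\|_{p'}\le4\tau$. The argument for $U_2$ is symmetric, and (4.3) is proved.

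Finally take $U=T$ and $\ell=\lceil\log_{3/2}4m\rceil$. Then $2m\,4^\ell\le8m(4m)^{7/2}\le(4m)^5$. Setting $p=v_i$ in (4.3) gives $|a_{ij}-b_{ij}|\le(4m)^5f_{ij}$. □

**Theorem 4.3.** *If $h_\theta(F)\le2$, then for every $A$ and every $t>0$,*
$$r(\Gamma_1t)\le s(t)\le r(t).$$

**Proof.** By (2.1) only the first inequality needs proof, and we may take $t=1$. With the notation of Lemma 4.1 and $\zeta>0$, put $d_\zeta=\max(d,\zeta)$ and
$$f^\zeta_{ij}=K(\alpha_i+\zeta)(\beta_j+\zeta)\,d_\zeta(i,j).$$
Then $F^\zeta\ge F$, and $\lim_{\zeta\to0}F^\zeta\le KF$.

The distinct balls $\{y:d_\zeta(x,y)\le\rho\}$, $\rho\ge\zeta$, form a tree under inclusion. It has fewer than $2(m+n)\le4m$ edges. Measure diameters by $d_\zeta$, so that the minimal balls have diameter $\zeta$. Give the edge from a ball to its parent a length equal to half the logarithm of the ratio of their diameters. Attach each index to the smallest ball containing it. Then $d_\zeta(i,j)=\zeta\exp\operatorname{dist}(v_i,v_j)$, so $F^\zeta$ is a scaling of a pattern covered by Lemma 4.2.

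The scaled rank for $F^\zeta$ is at most that for $F$. Thus there is a $B_\zeta$ of rank at most $s(1)$ with $|A-B_\zeta|\le(4m)^5F^\zeta$. A limit point $B$ as $\zeta\to0$ has rank at most $s(1)$ and satisfies $|A-B|\le\Gamma_1F$. □

In words, *if the errors have width two and the numerical rank is constant between the tolerances $t$ and $\Gamma_1t$, then some scaling reveals that rank exactly.* By (2.2) this applies, with $\theta=1/3$ and $\Gamma_1\le(4m)^5(6n)^3$, whenever $F$ is the absolute value of a matrix of rank two. Examples are data with two kinds of rows, errors $f_{ij}=c+\alpha_i\beta_j$ having a common floor, and errors $f_{ij}=|x_i-y_j|$. In each case the errors may remain arbitrarily unequal under every scaling.

## 5. Errors of Any Width: the Number of Dependencies

Example 7.1 will show that exactness ends at width two. In regression, however, the number of dependencies is often small, and this number can still be estimated. Put
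$$\Gamma_2=6m^{3/2}n^5/\theta.$$

**Theorem 5.1.** *Let $h=h_\theta(F)$. Then for every $A$ and every $t>0$,*
$$\nu(t)\le\kappa(t)\le2h\,\nu(\Gamma_2t).$$

The proof uses the familiar device of rounding a semidefinite relaxation with random vectors (see, e.g., [11]). What is added is condition (5.2) below, which lets a single perturbation annihilate a whole subspace. When the conditions cannot be met, duality produces both a scaling and a nearly diagonal submatrix of $F$.

**Proof.** The first inequality is (2.1). For the second, take $t=1$.

Suppose some nonzero null vector of $A$ is supported on columns where $F$ vanishes. Deleting one column in its support leaves $r$ and $h$ unchanged and cannot increase $s$. Since $h\ge1$, the result for the smaller matrix implies the result for $A$. We may therefore assume that there is no such vector. We may also assume that $k=\nu(\Gamma_2)+1\le n$, since otherwise there is nothing to prove.

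Let $a_i^T$ be the $i$th row of $A$, and put
$$F_i=\operatorname{diag}(f_{i1},\dots,f_{in}),\qquad\eta=\frac{\theta^2}{mn^3},\qquad
\mathcal P=\{P:0\preceq P\preceq I,\ \operatorname{tr}P=k-1\}.$$
Consider the following conditions on a matrix $Y\succeq0$ of trace one, for $i=1,\dots,m$:
$$a_i^TYa_i\le n\operatorname{tr}(F_iYF_i), \tag{5.1}$$
$$\operatorname{tr}\big((I-P)F_iYF_i\big)\ge\eta\operatorname{tr}(F_iYF_i)\quad\text{for all }P\in\mathcal P. \tag{5.2}$$

*The conditions have no solution.* Suppose $Y$ satisfies them. Put $N_i=F_iY^{1/2}$ and $\tau_i=\|N_i\|_{\rm Fr}$. By (5.1) and our first assumption, some $\tau_i$ is positive. Taking for $P$ the projection onto the first $k-1$ left singular vectors of $N_i$, we find that $\sigma_k(N_i)\ge\tau_i\sqrt{\eta/n}$. Let $W_i$ consist of the first $k$ right singular vectors of $N_i$.

Let $G$ be an $n\times k$ standard Gaussian matrix. Each $W_i^TG$ is a standard Gaussian matrix of order $k$. If its least singular value is at most $\delta$, then one of its columns lies within $\delta\sqrt k$ of the span of the others. This has probability at most $k^{3/2}\delta$. Also $\|G\|_{\rm Fr}^2\le2n^2$ with probability at least $1/2$. We can therefore fix $G$ with
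$$\|G\|\le\sqrt2\,n,\qquad\sigma_k(W_i^TG)\ge\frac1{4mn^{3/2}}\quad(i=1,\dots,m).$$
For $x=Y^{1/2}G\xi$ we then have
$$|a_i^Tx|\le\sqrt2\,n^{3/2}\tau_i\|\xi\|,\qquad\|F_ix\|\ge\frac{\sqrt\eta\,\tau_i}{4mn^2}\|\xi\|.$$
These vectors $x$ form a space of dimension $k$ on which $|a_i^Tx|\le\Gamma_2\|F_ix\|$. Hence there are vectors $w_i$ with $\|w_i\|\le\Gamma_2$ such that $a_i^Tx=w_i^TF_ix$ on this space. The matrix $E$ with rows $w_i^TF_i$ satisfies $|E|\le\Gamma_2F$, and $A-E$ has nullity at least $k$. This contradicts the choice of $k$.

*The scaling.* Conditions (5.1) and (5.2) say that $\operatorname{tr}(YH)\le0$ for all $H$ in a compact set of symmetric matrices. Since they have no solution, the minimax theorem shows that the convex hull of this set contains a positive definite matrix. As $\mathcal P$ is convex, there are $\lambda_i,\beta_i\ge0$ and $P_i\in\mathcal P$ such that
$$Q:=\sum_i\lambda_i(a_ia_i^T-nF_i^2)\ \succ\ \sum_i\beta_iF_i(I-P_i-\eta I)F_i. \tag{5.3}$$
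Let $q$ be the number of nonpositive eigenvalues of $Q$. For $\zeta>0$ define
$$D_1^2=\operatorname{diag}(\lambda_i+\zeta),\qquad D_2^{-2}=\sum_i(\lambda_i+\zeta)F_i^2+\zeta I.$$
The columns of $D_1FD_2$ have norm at most one, so $\|D_1FD_2\|\le\sqrt n$. If $\zeta$ is small, then $\|D_1Ax\|>\sqrt n\,\|D_2^{-1}x\|$ for all nonzero $x$ in the positive eigenspace of $Q$. Therefore $\kappa(1)\le q$. It remains to show that $q\le2h(k-1)$, and we may suppose that $q>0$.

*The nearly diagonal submatrix.* Let $\Omega=\operatorname{diag}(\omega_j)=(\sum_i\beta_iF_i^2)^{1/2}$. Let the columns of $X$ be a basis for the nonpositive eigenspace of $Q$. For nonzero $x$ in that space, (5.3) gives
$$\sum_i\beta_ix^TF_i(I-P_i)F_ix<\eta\|\Omega x\|^2. \tag{5.4}$$
All terms on the left are nonnegative, so $\Omega X$ has rank $q$. Choose a set $J$ of $q$ of its rows having the largest determinant in absolute value. Change the basis so that these rows form the identity, and index the columns of $X$ by $J$. By Cramer's rule all elements of $\Omega X$ are at most one in magnitude. Hence $\|\Omega X\|\le n$.

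For $j\in J$ put $g_{ij}=\sqrt{\beta_i}\,f_{ij}/\omega_j$, so that $\sum_ig_{ij}^2=1$. Call $g_{ij}$ *large* if it exceeds $\theta/\sqrt m$. We claim that no row has $k$ large elements.

Suppose row $i$ does. For $\xi$ supported on those $k$ indices, the vector $y=\sqrt{\beta_i}F_iX\xi$ has components $g_{ij}\xi_j$ on $J$. Thus $\|y\|^2\ge\theta^2\|\xi\|^2/m$, and these vectors $y$ fill a space of dimension $k$. Since $P_i\succeq0$ has trace $k-1$, some nonzero such $y$ satisfies $y^T(I-P_i)y\ge\|y\|^2/k$. Now (5.4) with $x=X\xi$ yields
$$\frac{\theta^2}{mk}<\eta n^2=\frac{\theta^2}{mn},$$
which contradicts $k\le n$.

For each $j\in J$ choose a row $i(j)$ with $g_{i(j),j}\ge1/\sqrt m$. This element is large, so $k\ge2$. Join distinct $j,j'\in J$ if $g_{i(j),j'}$ or $g_{i(j'),j}$ is large. The resulting graph has at most $q(k-2)$ edges. By Turán's theorem it has an independent set $J'$ of size at least $q/(2k-3)$. The rows $i(j)$, $j\in J'$, are distinct, and together with the columns $J'$ they form a $\theta$-diagonal submatrix of $F$. Hence $q\le(2k-3)h$. □

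By (2.2), if $F$ has rank $g$, the theorem holds with $2g$ in place of $2h$ and with $\Gamma_2=6(g+1)m^{3/2}n^5$.

The proof also says how to look for the scaling. In the variables $\lambda_i$, $\beta_i$, and $\beta_iP_i$, condition (5.3) is a semidefinite feasibility problem of size polynomial in $m$ and $n$. After the preliminary deletions one solves it for $k=1,2,\dots,n$ and stops at the first solution. If there is none, then $r(\Gamma_2)=0$. The width need not be known. We make no claim here about the behavior of this procedure in finite precision.

## 6. Extraction of Independent Columns

We now return to the problem with which [6] begins. One wants columns of $A$ that are safely independent and that approximate the column space of a nearby matrix of lower rank. Once the scaling has been found, the usual tools apply. We use the fact that a matrix $M$ with $n$ columns has, for each $s$, a set $S$ of $s$ columns with
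$$\sigma_s(M_S)\ge\frac{\sigma_s(M)}{\sqrt{1+s(n-s)}}\ge\frac{\sigma_s(M)}n \tag{6.1}$$
(see [8]).

**Theorem 6.1.** *(a) For any $F$ and $t>0$, one can discard at most $2h_\theta(F)\,\nu(\Gamma_2t)$ columns so that the rest are independent in every $B$ with $|A-B|\le(t/n)F$.*

*(b) Suppose that $h_\theta(F)\le2$ and that $r(\varepsilon)=r(\delta)=r\ge1$, where $0<\varepsilon<\delta$. Then there are a positive diagonal matrix $D$ and a set $S$ of $r$ independent columns of $A$ such that*
$$\|P_{DA_S}-P_{DB}\|\le n\Gamma_1\,\varepsilon/\delta$$
*for every $B$ of rank $r$ with $|A-B|\le\varepsilon F$.*

**Proof.** (a) Take a scaling that attains $s(t)$, and put $M=D_1AD_2$ and $\varphi=\|D_1FD_2\|$. By (6.1) there is a set $S$ of $s(t)$ columns of $M$ whose least singular value exceeds $t\varphi/n$. An admissible perturbation has scaled norm at most $t\varphi/n$, so it cannot make these columns dependent. The number discarded is $\kappa(t)$, to which Theorem 5.1 applies.

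(b) By Theorem 4.3, $s(\delta/\Gamma_1)\ge r$. Define $M$ and $\varphi$ from a scaling that attains this value, and put $D=D_1$. By (6.1) there is a set $S$ of $r$ columns with $\sigma_r(M_S)>\delta\varphi/(n\Gamma_1)$. A unit vector $M_S\xi$ lies within $\varepsilon\varphi\|\xi\|\le n\Gamma_1\varepsilon/\delta$ of the column space of $DB$. Since the two spaces have the same dimension, the bound follows. □

Part (b) extends Theorem 3.1 of [6] to errors that cannot be equalized. As in that paper, the distance between subspaces is measured after the observations have been weighted. Part (a) should be compared with the obvious lower bound: any set of columns that stays independent at tolerance $\Gamma_2t$ must omit at least $\nu(\Gamma_2t)$ of them.

## 7. Examples

The first two examples show that the width is the right quantity. In each we are given an arbitrary $F$ of the stated width, and we construct a matrix $A$ on which all scalings fail. We write $D_1=\operatorname{diag}(\alpha_i)$, $D_2=\operatorname{diag}(\beta_j)$, and $\varphi=\|D_1FD_2\|$.

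**Example 7.1.** *If $h_\theta(F)\ge3$, there is an $A$ with $s(1)\le1$ and $r(t)\ge2$ for all $t<1/(4\theta)$.*

The construction adapts the six-cycle obstruction known from matrix completion [2]. Permute and scale $F$ so that its leading block of order three has unit diagonal and other elements at most $\theta$. Let $A$ be zero outside the corresponding block
$$\frac14\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.$$
If $|A-B|\le tF$ and $t\theta<1/4$, then $b_{12}b_{23}b_{31}>0>b_{21}b_{32}b_{13}$. These products are equal in any matrix of rank at most one, so $r(t)\ge2$.

For any scaling we have $\alpha_i\beta_i\le\varphi$ for $i\le3$. Let $a,b\in\{1,2,3\}$ maximize $\alpha_i$ and $\beta_j$ respectively. If $a=b$, then $\|D_1AD_2\|_{\rm Fr}\le\varphi$. Otherwise perform one step of Gaussian elimination on $D_1AD_2$ with pivot $(a,b)$. This subtracts a matrix of rank one and leaves four elements, of magnitude at most $\alpha_i\beta_j/2$, in the positions $i\ne a$, $j\ne b$. In each of these positions $i=b$, or $j=a$, or $i=j$, so that $\alpha_i\beta_j\le\varphi$. In both cases $\sigma_2(D_1AD_2)\le\varphi$.

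**Example 7.2.** *If $m\ge2n$ and $h=h_\theta(F)\ge16$, there is an $A$ with*
$$\kappa(1)\ge\lfloor h/16\rfloor,\qquad\nu(t)\le1\quad\text{for }t=2^{-18}h^{-7}/\theta.$$

Put $p=\lfloor h/16\rfloor$ and $N=16p$. We first find $N\times4p$ matrices $U,V$, with rows $u_i^T,v_i^T$, that have three properties.

1. $\|U\|_{\rm Fr}^2+\|V\|_{\rm Fr}^2\le N^2$.
2. For every orthonormal pair $\xi,\xi'$, some number $d_i=(u_i^T\xi)(v_i^T\xi')-(u_i^T\xi')(v_i^T\xi)$ exceeds $1/(32N^2)$ in magnitude.
3. For every set $I$ of $p$ rows, the $2p\times4p$ matrix $G_I=\binom{U_I}{V_I}$ has $\sigma_{2p}(G_I)\ge2^{-13}/N$.

Take independent standard Gaussian elements. Property 1 holds with probability at least $1/2$, by Markov's inequality.

For a fixed orthonormal pair the $d_i$ are independent, with density $e^{-|x|}/2$. The orthonormal pairs have a $\delta$-net of size at most $(4/\delta)^{8p}$. Under property 1, moving to a net point changes $d_i$ by at most $N^2\delta$. With $\delta=1/(32N^4)$, the probability that 1 holds and 2 fails is at most
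$$(4/\delta)^{8p}(2N^2\delta)^{16p}=2^{-8p}.$$
Similarly, apply $G_I^T$ to a $\delta$-net of the unit sphere in $\mathbb R^{2p}$, now with $\delta=2^{-13}N^{-2}$. The probability that 1 holds and 3 fails is at most
$$2^{16p}(3/\delta)^{2p}(2N\delta)^{4p}=(3/8)^{2p}.$$
So all three properties hold with positive probability. By property 2, $V$ has independent columns.

Permute and scale $F$ so that its leading block of order $N$ has unit diagonal and other elements at most $\theta$. Let $L$ be the space of vectors $x=(V\xi,0)\in\mathbb R^n$, and let $c=2^{-13}N^{-2}$. Choose the first $N$ rows of $A$ so that they map $(V\xi,0)$ to $cU\xi$. Let the remaining rows be $\mu H$, where $H$ has null space $L$ and $\mu$ is large. There are enough rows for this because $m\ge2n$.

Given a scaling, let $I$ index the $p$ largest of $\alpha_1,\dots,\alpha_N$, and let $\alpha_*$ be the least of these $p$ numbers. For $y\in\mathbb R^p$ let $\xi$ be the solution of least norm of $U_I\xi=0$, $V_I\xi=y$. By property 3, $\|\xi\|\le2^{13}N\|y\|$. Since $\alpha_i\beta_i\le\varphi$, the vector $x=(V\xi,0)$ satisfies
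$$\|D_1Ax\|\le c\,\alpha_*N\|\xi\|\le\alpha_*\|y\|\le\varphi\|D_2^{-1}x\|.$$
These vectors form a space of dimension $p$. Hence $\kappa(1)\ge p$.

Now suppose that $\nu(t)\ge2$ for arbitrarily large $\mu$. By compactness there are a two-dimensional subspace of $L$ and a matrix $E$ with $|E|\le tF$ such that the first $N$ rows of $A-E$ annihilate the subspace. On the corresponding plane of vectors $\xi$,
$$c\,u_i^T\xi=e_{ii}v_i^T\xi+w_i^T\xi,\qquad w_i=\sum_{j\le N,\ j\ne i}e_{ij}v_j,\qquad\|w_i\|\le t\theta N^{3/2}.$$
For an orthonormal basis of the plane, the terms in $e_{ii}$ cancel from $d_i$. Thus
$$|d_i|\le\|w_i\|\|v_i\|/c\le2^{13}t\theta N^{9/2}\le1/(32N^2)$$
for all $i$, contrary to property 2.

One might hope that some efficient method other than scaling would avoid the factor $h$. The last example rules out a substantial improvement in general. Related hardness results are known for index coding [1].

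**Example 7.3.** *For each fixed $0<\gamma<1$, and with $F$ unrestricted, it is NP-hard to distinguish $\nu(1)\ge n^{1-\gamma}$ from $\nu(t)\le1$ for all $t$.*

We reduce from the NP-complete problem of choosing $z_1,\dots,z_N\in\{0,1\}$ so that each of a given list of triples sums to one. Let $k=(6N+7)^{\lceil1/\gamma\rceil}$. We describe $A$ as a homogeneous linear system.

The unknowns are the coefficients of a polynomial $g$ of degree less than $k$ and, for each $x=1,\dots,2k$, a separate group $a,b,c,p_l,q_l,w_l$ $(l\le N)$. Thus $n=k(6N+7)$ and $k\ge n^{1-\gamma}$. Each group has the exact equations
$$a=g(x),\qquad b=g'(x),\qquad c=a+b,\qquad w_l=p_l+b,$$
together with $p_l+p_{l'}+p_{l''}=a$ for each listed triple. It also has the equations
$$p_l=\ast\,a,\qquad q_l=\ast\,b,\qquad p_l+q_l=\ast\,c,\qquad p_l+q_l=\ast\,w_l,$$
where each $\ast$ is a separate coefficient with nominal value $0$ and error bound $1$.

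If a solution $z$ exists, set the four coefficients belonging to $l$ equal to $z_l$ in every group. Every $g$ then extends to a null vector, so $\nu(1)\ge k$.

Conversely, suppose some choice of coefficients gives nullity at least two. Since $g$ determines all other unknowns, there are null vectors with independent polynomials $g_1,g_2$. Their Wronskian is a nonzero polynomial of degree less than $2k$, so it is nonzero at one of the points $x$. In that group $(a,b)$ takes every value in $\mathbb R^2$. The third starred equation forces the first three coefficients to have a common value $z_l$. The fourth then gives $z_l^2=z_l$, and the exact equations show that each triple sums to one.

To conclude, equal errors are more than the singular value decomposition needs. Up to the stated changes of tolerance, scaling recovers the numerical rank for errors of width two and can fail to do so for any pattern of greater width. For $m\ge2n$ its worst overestimate of the nullity is of the order of the width. We have not tried to optimize the powers of $m$ and $n$ in $\Gamma_1$ and $\Gamma_2$, and we leave open whether the factor $2h$ can be substantially reduced for square matrices.
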